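\documentclass[english]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TwoOptic}{\mathbf{2}\textbf{-}\mathbf{Optic}}
\newcommand{\CartLens}{\mathbf{Lens_{Cart}}}
\newcommand{\comp}{\fatsemi}
\newcommand{\id}{\mathrm{id}}
\newcommand{\get}{\mathsf{get}}
\newcommand{\upd}{\mathsf{put}}
\newcommand{\bw}{\mathsf{bw}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\pack}{\mathsf{pack}}

\title{A space-time gap between lenses and optics\\ for continuous composition rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

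\begin{document}
\maketitle

\begin{abstract}
Lenses and optics give two rules for composing $n$ bidirectional processes: the first keeps one state and recomputes the others, and the second keeps them all.
Gavranovi\'c described the first as an oplax functor into a 2-category of optics, and regarded the two as the ends of a spectrum of space-time tradeoffs.
In this paper we ask which other points of the spectrum an oplax functor can reach.
We study chains of $n$ copies of a black-box lens on $\R^d$, and allow residuals to be encoded by arbitrary gates from a given class.
For continuous gates we prove that an oplax functor which implements a single lens in the usual way either has residuals of dimension at least $nd$ for every $n$, or repeats $n-O(1)$ forward steps in its backward pass.
This holds even if it only has to be correct for backpropagation.
For continuously differentiable gates and independent forward and backward black boxes, we prove that every oplax functor has either residuals of dimension at least $nd-O(1)$, or $n-O(1)$ repeated steps \emph{in series}.
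Continuity cannot be dropped: with discontinuous piecewise affine gates we construct an oplax functor whose residual dimension and recomputation depth are both $O(\sqrt n)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Lenses and optics \cite{Riley} describe processes that send data forward, wait for a response, and send data back.
Backpropagation is a standard example \cite{CGGWZ}.
The backward pass needs information from the forward pass, and the object that carries it is called the \emph{residual}.

Over a cartesian category $\cC$, lenses and optics form isomorphic categories.
Gavranovi\'c \cite{Gav22} pointed out that they nevertheless compose at different costs.
A composite of $n$ lenses remembers only its input and recomputes the intermediate states.
A composite of $n$ optics remembers $n$ states and recomputes none.
To make this visible he introduced the 2-category $\TwoOptic(\cC)$, whose 2-cells are maps between residuals, and proved that the embedding $\iota:\CartLens(\cC)\to\TwoOptic(\cC)$ is an oplax functor \cite[Theorem 2]{Gav22}.
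He asked how other tradeoffs can be obtained \cite[Section 2.1]{Gav22}, and gave optic composition as one answer.

The tradeoffs used in practice lie in between.
One stores every second state, or one state in every $\sqrt n$ \cite{Chen}.
Each such scheme is a 1-cell of $\TwoOptic(\cC)$, so one might hope to improve $\iota$ to an oplax functor that selects these 1-cells, or cleverer ones with the same costs.
In this paper we determine when this can be done.

We call an oplax functor that implements the powers of a black-box lens on $\R^d$ a \emph{strategy}, and call it \emph{plain} if it implements the lens itself as $\iota$ does.
Its optics and 2-cells are circuits made of calls to the black box and of auxiliary gates, which cost nothing.
For the chain of length $n$, we write $S(n)$ for the dimension of the residual, $W(n)$ for the number of forward steps called by the backward pass, and $D(n)\le W(n)$ for the number that must be called in series.
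We prove three theorems, in which the constants may depend on the strategy.

\begin{itemize}
\item A plain strategy with continuous gates has $S(n)\ge nd$ for all $n$, or $W(n)\ge n-O(1)$ (Theorem \ref{thm:continuous}).
Saving one real number on one chain thus forces it to repeat all but boundedly many steps of every chain.
The backward black box may be assumed to be the reverse derivative of the forward one.
\item If the gates are $C^1$ and the two black boxes are independent, then any strategy, plain or not, has $S(n)\ge nd-O(1)$ or $D(n)\ge n-O(1)$ (Theorem \ref{thm:smooth}).
\item With piecewise affine gates that may be discontinuous, there is a plain strategy with $S(n)=O(dn/L(n))$ and $D(n)<2L(n)$, for every non-decreasing integer function $1\le L(n)\le n$ (Theorem \ref{thm:tests}).
\end{itemize}

Under the hypotheses of the first two theorems, the two composition rules of \cite{Gav22} are therefore the only optimal ones to leading order, although the hom-categories contain a whole range of intermediate tradeoffs.

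The two rules are discussed again in \cite[Section 6.3.1]{Gav24}.
Abbott and Zardini \cite{AZ} have recently derived particular tradeoffs by sliding morphisms across a tape.
We know of no earlier lower bound for oplax functors into optics.
The classical theory of checkpointing \cite{Griewank,GW} optimises a schedule for one chain, and asks for no compatibility between chains.
Closest to our setting is online checkpointing \cite{WMI,SW}, which asks for compatibility when a chain grows at one end.
We will see that the gap comes from asking for it at both ends.

Several of our tools are borrowed.
Using Ramsey's theorem to prevent an algorithm from exploiting the names of its data is an idea of Yao \cite{Yao}, applied to local algorithms by Naor and Stockmeyer \cite{NS}.
Abelson \cite{Abelson} bounds the size of smoothly encoded messages by the rank of a matrix of derivatives, and Kung \cite{Kung} bounds parallel time by degree.

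\subsection{Notation.}

We fix $d\ge1$ and write $X=\R^d$, with first basis vector $e_1$.
Intervals $[a,b)$ are intervals of integers, and entries of $X^n$ are indexed by $[0,n)$.
A \emph{window} of a sequence is its restriction to a subinterval.
We compose maps with $\circ$, and optics in diagrammatic order with $\comp$.

\section{Black-box lenses}

To prove lower bounds we need a base category whose morphisms have costs.
A \emph{circuit} is a finite acyclic string diagram whose wires carry Euclidean spaces and can be copied and deleted.
Its boxes are \emph{calls} to
\[
\get:X\to X,\qquad \upd:X\times X\to X,
\]
and \emph{gates}, which are fixed maps between Euclidean spaces.
We consider three classes of gates: the continuous maps, the $C^1$ maps, and the piecewise affine maps.\footnote{A map is piecewise affine if its domain has a finite partition into sets defined by affine equations and strict inequalities, on each of which it is affine. It need not be continuous. Equality tests and multiplexers are examples.}

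An \emph{oracle} is a pair of smooth maps $(g,p)$ to be substituted for $(\get,\upd)$.
It is a \emph{gradient oracle} if $p(x,y)=Dg(x)^{\mathsf T}y$, and we then name it by $g$ alone.

\begin{definition}
Choose a class of gates, and choose either all oracles or the gradient oracles.
The category $\cC$ has the spaces $\R^s$ as objects.
Its morphisms are circuits, two of which are identified if they compute the same function under every chosen oracle.
\end{definition}

This category is cartesian, with the strictly associative product $\R^s\times\R^t=\R^{s+t}$.
It carries the lens $\ell=(\get,\upd):(X,X)\to(X,X)$.
Define
\begin{align*}
\tr_n(x)&=(x,\get(x),\dots,\get^{n-1}(x)),\\
P_n(x_0,\dots,x_{n-1};y)&=\upd(x_0,\upd(x_1,\dots\upd(x_{n-1},y)\dots)).
\end{align*}
The composite $\ell^n$ has forward part $\get^n$ and backward part $(x,y)\mapsto P_n(\tr_n(x);y)$.
An optic represents $\ell^n$ exactly when it has the following form.

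\begin{definition}
An \emph{implementation of length $n$} is an optic with residual $M$, forward map $\langle\enc,\get^n\rangle:X\to M\times X$ and backward map $\bw:M\times X\to X$, such that
\[
\bw(\enc(x),y)=P_n(\tr_n(x);y).
\]
We write it as $O=(M,\enc,\bw)$.
\end{definition}

We recall the structure of $\TwoOptic(\cC)$ in these terms.
A 2-cell $O\Rightarrow O'$ between implementations of the same length is a morphism $r:M\to M'$ with
\[
r\circ\enc=\enc',\qquad \bw=\bw'\circ(r\times X).
\]
The second equation must hold on all of $M$, including the residuals that $\enc$ never produces.
If $O$ has length $a$, the composite $O\comp O'$ has residual $M\times M'$, encoder $\langle\enc,\enc'\circ\get^a\rangle$, and backward map $(w,w',y)\mapsto\bw(w,\bw'(w',y))$.

\begin{definition}
The \emph{space} $S(O)$ is $\dim M$.
The \emph{work} $W(O)$ is the least number of $\get$ calls in a circuit for $\bw$.
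The \emph{depth} $D(O)$ is the least $k$ such that some circuit for $\bw$ has at most $k$ calls to $\get$ on every directed path.
\end{definition}

\begin{remark}
Work and depth are minimised over all circuits, so our bounds survive any rewriting or sharing inside the backward pass.
Space counts what is passed from the forward pass to the backward pass.
Scratch memory within either pass is free, and we prove nothing about it.
The implementations have to work for every chosen oracle; a particular known lens may admit cheaper ones.
\end{remark}

\subsection{What lies between the two ends?}

Let $J\subseteq[0,n)$ contain $0$.
Let $h_J:X^J\to X^n$ fill in each missing entry by applying $\get$ to the previous one.
The \emph{checkpointing} implementation $C_J$ stores the entries of $\tr_n(x)$ indexed by $J$, and has backward map $P_n\circ(h_J\times X)$.

Lens composition gives $C_{\{0\}}$ and optic composition gives $C_{[0,n)}$.
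Filling in entries gives 2-cells
\[
C_{\{0\}}\Rightarrow C_J\Rightarrow C_{[0,n)}.
\]
If $J$ consists of the multiples of $L$, then
\[
S(C_J)=d\lceil n/L\rceil,\qquad W(C_J)\le n-\lceil n/L\rceil,\qquad D(C_J)\le L-1.
\]
So a single chain has many intermediate implementations.
We now ask whether they can be chosen compatibly for all chains.

\section{Strategies}

We regard $(\N,+)$ as a category with one object.
It is the category of chains of copies of $\ell$.

\begin{definition}
A \emph{strategy} is an oplax functor $F:(\N,+)\to\TwoOptic(\cC)$ that sends each $n$ to an implementation $F_n=(M_n,\enc_n,\bw_n)$ of length $n$.
It is \emph{plain} if $F_1=\iota(\ell)=(X,\id,\upd)$.
We write $S(n)$, $W(n)$ and $D(n)$ for the costs of $F_n$.
\end{definition}

Explicitly, a strategy has 2-cells $\delta_{a,b}:F_{a+b}\Rightarrow F_a\comp F_b$ and $F_0\Rightarrow\id$, which satisfy the unit laws and
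\begin{equation}\label{eq:coassoc}
(\delta_{a,b}\times M_c)\circ\delta_{a+b,c}=(M_a\times\delta_{b,c})\circ\delta_{a,b+c}.
\end{equation}
The cost of evaluating these 2-cells is not counted.

Both $n\mapsto\iota(\ell^n)$ and $n\mapsto\iota(\ell)^n$ are plain strategies.
Any oplax functor $\CartLens(\cC)\to\TwoOptic(\cC)$ that sends each lens to an optic representing it restricts to a strategy along $n\mapsto\ell^n$.
Lower bounds for strategies therefore apply to such replacements for $\iota$.

The residual of a plain strategy always decodes to a sequence of states, and the 2-cells act by taking windows.

\begin{lemma}\label{lem:decode}
A plain strategy has morphisms $h_n:M_n\to X^n$ for $n\ge1$ such that
\begin{equation}\label{eq:decode}
h_n\circ\enc_n=\tr_n,\qquad \bw_n=P_n\circ(h_n\times X).
\end{equation}
For every nonempty $[a,a+n)\subseteq[0,N)$ it has a morphism $r:M_N\to M_n$ such that
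\begin{equation}\label{eq:restrict}
r\circ\enc_N=\enc_n\circ\get^a,\qquad h_n\circ r=h_N|_{[a,a+n)}.
\end{equation}
\end{lemma}

\begin{proof}
Appendix.
\end{proof}

In the other direction, strategies can be built from decoders.

\begin{lemma}\label{lem:build}
Let $h_n:M_n\to X^n$ and $\pack_n:X^n\to M_n$ be morphisms, for $n\ge1$.
Suppose that, under every oracle, $h_n\circ\pack_n$ fixes every value of $\tr_n$, and every window of length $n$ of every value of $h_N$ with $N\ge n$.
Then
\[
F_n=(M_n,\ \pack_n\circ\tr_n,\ P_n\circ(h_n\times X))
\]
extends to a strategy.
It is plain if $M_1=X$ and $h_1=\pack_1=\id$.
\end{lemma}

\begin{proof}
Appendix.
\end{proof}

\subsection{Which checkpoints survive composition?}

Say that a sequence in $X^n$ \emph{jumps} at $i\in[1,n)$ if $x_i\ne g(x_{i-1})$.
The values of $h_J$ are the sequences that jump only in $J$.
So Lemma \ref{lem:build} makes checkpoint sets $J_n$ into a strategy whenever
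\begin{equation}\label{eq:hereditary}
J_{a+b}\subseteq J_a\cup(a+J_b)\qquad\text{for all }a,b\ge1.
\end{equation}
For example, we can keep the first $k$ states of every chain.
This has $S(n)\le kd$ and $W(n)\le n-k$ for $n\ge k$, so the additive constants in our bounds on time have to depend on the strategy.

Condition \eqref{eq:hereditary} leaves little room.
Suppose that some $k\in[1,m)$ is missing from $J_m$.
Sliding a window of length $m$ along a chain of length $n\ge m$ shows that $k,k+1,\dots,k+n-m$ are all missing from $J_n$.
Thus either every state is kept, or boundedly many are.

\begin{remark}
The online condition $J_{n+1}\subseteq J_n\cup\{n\}$ is the case $b=1$ of \eqref{eq:hereditary}.
It produces no gap, since the multiples of $2^{\lfloor(\log_2n)/2\rfloor}$ satisfy it with space and depth $O(\sqrt n)$.
\end{remark}

A general strategy has much more freedom than this.
It can store mixtures of states, carry a counter recording where its checkpoints are, or choose its checkpoints by inspecting the data.
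Section \ref{sec:tests} shows that this freedom can be enough to close the gap.
We first show that it is not enough when the gates are continuous.

\section{Continuous strategies}

\begin{theorem}\label{thm:continuous}
Let the gates be continuous, and take either all oracles or the gradient oracles.
For every plain strategy, at least one of the following holds.
\begin{enumerate}
\item $S(n)\ge nd$ for every $n\ge1$.
\item There is a constant $c$ such that $W(n)\ge n-c$ for every $n\ge1$.
\end{enumerate}
\end{theorem}

The idea is as follows.
If a backward pass skips a step, we can change the oracle at that step without changing the decoded sequence, which then has a jump there.
A 2-cell passes this sequence on to a shorter chain.
If the shorter chain skips a different step, we can plant a second jump, and so on.
Eventually one residual has to represent an open set of sequences, and this forces it to be large.

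For the rest of this section we fix a plain strategy and a circuit, with an order of evaluation, for each of its morphisms.
We choose the circuit for $\bw_n$ to have $W(n)$ calls to $\get$.

\subsection{Can a strategy tell where it is?}

To line up the skipped steps we need to know in advance which they are.
This may depend on the data: if $g(x)=x+e_1$, for instance, a state reveals its own position in the chain.
We first find data on which such information is of no use.

The \emph{table} of a sequence $x_0,\dots,x_T$ of distinct points is the following rule for answering calls.
It answers $\get(x_i)=x_{i+1}$ for $i<T$, $\get(x)=x$ at every other point, and $\upd(x,y)=y$ everywhere.
A table is not smooth, but circuits can still be evaluated under it.
The \emph{test run of length $n$ from $x$} evaluates $w=\enc_n(x)$ and then $\bw_n(w,e_1)$.

\begin{lemma}\label{lem:ramsey}
There are sets $U_n\subseteq[1,n)$ with $|U_n|\ge n-1-W(n)$ that have the following property.
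For every $N$ there are distinct points $x_0,\dots,x_T$, with $T\ge N$, such that whenever $[a,a+n)\subseteq[0,N)$ and $k\in U_n$, the circuit $\bw_n$ does not call $\get$ at $x_{a+k-1}$ in the test run of length $n$ from $x_a$ under the table of $x_0,\dots,x_T$.
\end{lemma}

\begin{proof}
Let $q_n$ be $n$ plus the total number of $\get$ calls in $\enc_n$ and $\bw_n$.
Draw independent standard Gaussian points $\zeta_0,\zeta_1,\dots$ in $X$.
Almost surely they are distinct.
Fix $n$ and $q_n+1$ increasing indices, and let $z=(z_0,\dots,z_{q_n})$ be the corresponding subsequence.
We claim that, almost surely,
\begin{quote}
$(*)$ in the test run of length $n$ from $z_0$ under the table of $z$, the $t$-th call to $\get$ is made either at one of $z_0,\dots,z_{t-1}$ or outside $\{\zeta_0,\zeta_1,\dots\}$, for every $t$.
\end{quote}
To see this, consider the modified run in which the $t$-th call to $\get$ is answered from the table of $z_0,\dots,z_t$.
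The argument of that call is a Borel function of $z_0,\dots,z_{t-1}$.
By independence, it almost surely differs from every other $\zeta_j$.
When this happens for all $t$, the modified run is the true run, and $(*)$ holds.
There are countably many choices of $n$ and of indices, so we can fix distinct points $\zeta_j$ for which $(*)$ always holds.

Colour the subsequence $z$ by the set of $k\in[1,n)$ such that $\bw_n$ does not call $\get$ at $z_{k-1}$ in this run.
There are finitely many colours, and each one that occurs has at least $n-1-W(n)$ elements.
Ramsey's theorem says that for any finite colouring of the subsets of a fixed finite size of an infinite set, there is an infinite subset on which the colour is constant.
Applying it for $n=1,2,\dots$ in turn gives infinite subsequences $Z_1\supseteq Z_2\supseteq\cdots$ of $\zeta$ such that the $n$-th colouring is constant on $Z_n$.
Let $U_n$ be its value.

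Given $N$, put $T=N+\max_{n\le N}q_n$ and let $x_0,\dots,x_T$ be the first terms of $Z_N$.
Let $[a,a+n)\subseteq[0,N)$ and $z=(x_a,\dots,x_{a+q_n})$.
By $(*)$, the tables of $z$ and of $x$ give the same answer to every call in the test run of length $n$ from $x_a$.
Since $z$ has colour $U_n$, the lemma follows.
\end{proof}

\subsection{Planting the jumps}

\begin{proof}[Proof of Theorem \ref{thm:continuous}]
Suppose that $n-W(n)$ is unbounded above.
We have $S(1)=d$, so we fix $m\ge2$ and show that $S(m)\ge md$.
We will use only gradient oracles.

\medskip\noindent\emph{Step 1: nested windows.}
The sizes $|U_n|$ are unbounded, so there are pairs $(n,k)$ with $k\in U_n$ and with $\min(k,n-k)$ arbitrarily large.
Put $I_0=[0,m)$.
For $j=1,\dots,m-1$ in turn, choose $n_j$ and $k_j\in U_{n_j}$ such that
\[
I_j=[\,j-k_j,\ j-k_j+n_j)\quad\text{contains}\quad I_{j-1}.
\]
Take the points given by Lemma \ref{lem:ramsey} for $N=n_{m-1}$, and shift their indices so that the first $N$ of them are $(x_i)_{i\in I_{m-1}}$.

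Write $M^j,\enc^j,\bw^j,h^j$ for the data of the strategy at length $|I_j|$, and index the components of $h^j$ by $I_j$.
Let $r^j:M^j\to M^{j-1}$ be the morphism of Lemma \ref{lem:decode} for $I_{j-1}\subseteq I_j$.
Let $w^j=\enc^j(x_{\min I_j})$, evaluated under the table.
By the choice of $k_j$, for $j\ge1$,
\begin{equation}\label{eq:skip}
\text{the run of $\bw^j$ on $(w^j,e_1)$ does not call $\get$ at $x_{j-1}$.}
\end{equation}

\medskip\noindent\emph{Step 2: smooth oracles.}
Consider the runs under the table that evaluate $w^j$, $\bw^j(w^j,e_1)$, $h^j(w^j)$ and $r^j(w^j)$, for all $j$ for which they are defined.
Let $Q$ be the finite set consisting of all the $x_i$, all arguments of $\get$ in these runs, and all first arguments of $\upd$ in them.
Let $\varphi_i$ be a smooth real function that is $1$ near $x_i$ and $0$ near every other point of $Q$.
Put
\[
g(x)=x+\sum_i\varphi_i(x)(x_{i+1}-x_i),
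\]
summing over all indices but the last.
Near each point of $Q$ the map $g$ is a translation, so $Dg=I$ there.
The gradient oracle $g$ therefore reproduces all these runs.

For $\xi=(\xi_0,\dots,\xi_{m-1})\in X^m$, set $\xi_i=\xi_0$ when $i<0$ and $\xi_i=\xi_{m-1}$ when $i\ge m$.
Define oracles
\[
g^j_\xi=g+\sum_{i=1}^{j}\varphi_{i-1}\cdot(\xi_i-\xi_{i-1}),\qquad 0\le j\le m-1.
\]
For small $\xi$, the sequence $(x_i+\xi_i)_{i\in I_{m-1}}$ has no jumps under $g^{m-1}_\xi$.
At the other end, $g^0_\xi=g$ does not depend on $\xi$.
Writing the oracle in square brackets, define residuals
\[
v^{m-1}(\xi)=\enc^{m-1}[g^{m-1}_\xi](x_{\min I_{m-1}}+\xi_0),
\qquad
v^{j-1}(\xi)=r^j[g^{j-1}_\xi](v^j(\xi)).
\]
The gates are continuous, so each $v^j$ is continuous in $\xi$.
By \eqref{eq:restrict}, $v^j(0)=w^j$.

\medskip\noindent\emph{Step 3: a skipped step does not affect the decoder.}
We claim that, for $j\ge1$ and all sufficiently small $\xi$,
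\begin{equation}\label{eq:blind}
h^j[g^j_\xi](v^j(\xi))=h^j[g^{j-1}_\xi](v^j(\xi)).
\end{equation}
This needs an argument, because \eqref{eq:skip} says nothing about the calls made by $h^j$.
Fix $i\in I_j$ and put $\psi(x)=\frac12\varphi_i(x)\,|x-x_i|^2e_1$.
For a real parameter $\tau$, consider the two gradient oracles
\[
g^j_\xi+\tau\psi\qquad\text{and}\qquad g^{j-1}_\xi+\tau\psi .
\]
They differ by $\varphi_{j-1}$ times a constant vector.
Run $\bw^j$ on $(v^j(\xi),e_1)$ under the first one.
Every value in this run is continuous in $(\xi,\tau)$, and at $(0,0)$ it is the run in \eqref{eq:skip}.
So for small $(\xi,\tau)$ every $\get$ is called where $\varphi_{j-1}=0$, and every $\upd$ is called where $D\varphi_{j-1}=0$.
The run, and hence its output, is then the same under both oracles.

By \eqref{eq:decode}, this output is $P_{n_j}(\tilde x;e_1)$, where $\tilde x=h^j(v^j(\xi))$ is evaluated under the oracle in question.
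For small $(\xi,\tau)$, each $\tilde x_{i'}$ is close to $x_{i'}$.
If $i'\ne i$, both oracles are translations there, and $\upd(\tilde x_{i'},y)=y$.
At $i$ we have $\upd(\tilde x_i,e_1)=e_1+\tau(\tilde x_i-x_i)$.
The output is therefore
\[
e_1+\tau(\tilde x_i-x_i).
\]
For small $\xi$ and small $\tau\ne0$, the two oracles thus give the same $\tilde x_i$.
Letting $\tau\to0$ proves the $i$-th component of \eqref{eq:blind}.
There are finitely many $i$ and $j$, so one neighbourhood of $\xi=0$ serves for all of them.

\medskip\noindent\emph{Step 4: counting dimensions.}
We show by downward induction on $j$ that, for small $\xi$,
\[
h^j[g^j_\xi](v^j(\xi))=(x_i+\xi_i)_{i\in I_j}.
\]
For $j=m-1$ this is the first equation of \eqref{eq:decode}.
To pass from $j$ to $j-1$, change the oracle using \eqref{eq:blind}, and then apply the second equation of \eqref{eq:restrict} under $g^{j-1}_\xi$.

At $j=0$ we obtain $h_m[g](v^0(\xi))=(x_i+\xi_i)_{i\in[0,m)}$, with an oracle that does not depend on $\xi$.
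Hence $v^0$ is a continuous injection from a neighbourhood of $0$ in $\R^{md}$ into $M_m=\R^{S(m)}$.
By Brouwer's invariance of domain, such an injection exists only if $S(m)\ge md$.
\end{proof}

Theorem \ref{thm:continuous} excludes the costs of keeping every $L$-th state whenever $1<L=o(n)$.
It does not say whether the repeated steps can run in parallel, and it assumes that the strategy is plain.
For differentiable gates we can address both points, by a different method.

\section{Algebraic interlude: optics as spaces of polynomials}

In this section and the next, the gates are $C^1$ and we use all oracles.
We linearise an implementation at a point where $\get$ has derivative $\lambda I$ and $\upd$ has derivative $\mu I$ in its second argument.
Powers of $\lambda$ then count forward steps, and powers of $\mu$ record positions in the chain.
Put $\gamma_n=\sum_{i<n}\lambda^i\mu^i$.

\begin{lemma}\label{lem:linear}
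Fix a countable set of implementations, closed under composition, and a countable set of 2-cells between them.
To each of these implementations $O$, of length $n$, we can assign a $d\times S(O)$ matrix $H(O)$ over $\R[\lambda,\mu]$ such that:
\begin{enumerate}
\item[(a)] $\deg_\lambda H(O)\le D(O)$, and $\deg_\mu H(O)$ is less than the number of $\upd$ calls in any circuit for $\bw$;
\item[(b)] $H(O)A=\gamma_nI$ for some matrix $A$ over $\R[\lambda]$;
\item[(c)] $H(O\comp O')$ is the block matrix $\big(H(O)\ \ \mu^nH(O')\big)$;
\item[(d)] for each of the 2-cells $O\Rightarrow O'$, we have $H(O)=H(O')R$ for some matrix $R$ over $\R[\lambda]$;
\item[(e)] if $\bw=P_n\circ(\langle f_0,\dots,f_{n-1}\rangle\times X)$, where each $f_i$ is a circuit without $\upd$ calls and $f_i\circ\enc=\get^i$, then the coefficient of $\mu^i$ in $H(O)$ has degree at most the number of $\get$ calls in $f_i$.
\end{enumerate}
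\end{lemma}

\begin{proof}
Appendix.
\end{proof}

Let $K=\R(\lambda)$, and let $V(O)\subseteq K[\mu]^d$ be the $K$-linear span of the columns of $H(O)$.
It has dimension at most $S(O)$, and it contains $\gamma_n\eta$ for every $\eta\in\R^d$.
Composition of optics becomes $V(O)+\mu^nV(O')$, and 2-cells become inclusions.
Two bounds follow quickly.

\begin{proposition}\label{prop:basic}
With $C^1$ gates and all oracles:
\begin{enumerate}
\item every implementation $O$ of length $n$ has $S(O)\,(D(O)+1)\ge nd$;
\item every \emph{lax} functor that sends each $n$ to an implementation $F_n$ of length $n$ has $S(F_n)\ge nd$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, compare coefficients of $\mu^i$ in (b).
The $nd$ rows of the matrices $\lambda^iI$ with $i<n$ are linearly independent over $\R$.
They lie in the real span of the rows of the matrices $\lambda^jA$ with $0\le j\le D(O)$, and there are $S(O)(D(O)+1)$ of those.

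For the second, the 2-cells $F_a\comp F_b\Rightarrow F_{a+b}$ give $V(F_n)\supseteq\sum_{i<n}\mu^iV(F_1)$, and $V(F_1)\supseteq K^d$.
\end{proof}

So for a single chain, keeping every $L$-th state is exactly optimal in space and depth when $L$ divides $n$.
Lax functors save no space at all.
It remains to treat the oplax ones.

\section{Differentiable strategies}

\begin{theorem}\label{thm:smooth}
Let the gates be $C^1$ and take all oracles.
Let $F$ be a strategy such that $\bw_1$ has a circuit with $\kappa+1$ calls to $\upd$.
If $S(m)<(m-\kappa)d$ for some $m$, then
\[
D(n)\ \ge\ n-m+2-S(m)D(m)\qquad\text{for every }n\ge m.
\]
In particular, $S(n)\ge nd-O(1)$ or $D(n)\ge n-O(1)$.
\end{theorem}

For a plain strategy we can take $\kappa=0$.
For lens composition with $d=1$ and $m=2$, the bound is the exact value $n-1$.
The proof uses only the existence of the 2-cells $\delta_{a,b}$, and not their coherence.

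\begin{proof}
Apply Lemma \ref{lem:linear} to the $F_n$, their composites, and the $\delta_{a,b}$.
Put $V_n=V(F_n)$ for $n\ge1$, and $V_0=0$.
Then
\begin{equation}\label{eq:sub}
V_{a+b}\subseteq V_a+\mu^aV_b .
\end{equation}
Elements of $V_1$ have degree at most $\kappa$ in $\mu$, so elements of $V_a$ have degree at most $a+\kappa-1$.
We identify $v=\sum_iv_i\mu^i$ with its sequence of coefficients $v_i\in K^d$.

\medskip\noindent\emph{Step 1: a relation at length $m$.}
Put $q=m-\kappa-1$ and $\Delta=S(m)D(m)$.
Stack the coefficients of $\mu^\kappa,\dots,\mu^{m-1}$ in $H(F_m)$.
This gives a matrix with $(q+1)d$ rows and $S(m)<(q+1)d$ columns, whose entries have degree at most $D(m)$.
By Cramer's rule, its rows satisfy a nontrivial linear relation whose coefficients are zero or signed minors.
So there are $c_0,\dots,c_q\in\R[\lambda]^d$, not all zero and of degree at most $\Delta$, with
\[
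\sum_{j=0}^qc_j\cdot v_{\kappa+j}=0\qquad\text{for all }v\in V_m.
\]

\medskip\noindent\emph{Step 2: a recurrence at length $n$.}
Let $0\le a\le n-m$.
By \eqref{eq:sub},
\[
V_n\subseteq V_a+\mu^aV_m+\mu^{a+m}V_{n-a-m}.
\]
Only the middle summand contributes to the coefficients with indices in $[a+\kappa,a+m)$.
These coefficients therefore satisfy the relation of Step 1.

Let $z$ act on sequences by $(zv)_i=v_{i+1}$, and put $C=\sum_jc_jz^j\in\R[\lambda,z]^d$.
Through the dot product, $C$ sends vector sequences to scalar sequences.
With $N=\kappa+n-m$, we have shown that
\begin{equation}\label{eq:rec}
(Cv)_i=0\qquad\text{for all $v\in V_n$ and $\kappa\le i\le N$.}
\end{equation}

\medskip\noindent\emph{Step 3: extracting a geometric sequence.}
Write $C=(z-\lambda)^tC'$, with $C'\in\R[\lambda,z]^d$ and $C'(\lambda,\lambda)\ne0$.
Choose $\eta\in\R^d$ with $C'(\lambda,\lambda)\cdot\eta\ne0$.
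The element $v=\gamma_n\eta$ of $V_n$ has $v_i=\lambda^i\eta$ for $i<n$.
Since $\kappa+q<n$,
\[
(C'v)_\kappa=\lambda^\kappa\,C'(\lambda,\lambda)\cdot\eta\ne0 .
\]
By linearity, some column $w$ of $H(F_n)$ has $(C'w)_\kappa\ne0$.

For $0\le j\le t$, consider the sequence $(z-\lambda)^jC'w$ on the range $\kappa\le i\le N+t-j$.
It is not identically zero there for $j=0$.
By \eqref{eq:rec}, it is identically zero there for $j=t$.
Take the largest $j$ for which it is not, so that $j<t$, and put $u=(z-\lambda)^jC'w$.
Then $u_{i+1}=\lambda u_i$ whenever $i$ and $i+1$ lie in the range of $u$.
Hence $u_\kappa$ is a nonzero polynomial, and
\[
\deg u_i\ge i-\kappa\qquad\text{for }\kappa\le i\le N+1 .
\]
Because $j<t$, the operator $(z-\lambda)^jC'$ has degree at most $\Delta-1$ in $\lambda$ and at most $q-1$ in $z$.
It follows that
\begin{equation}\label{eq:growth}
\max_{i\le i'<i+q}\deg w_{i'}\ \ge\ i-\kappa-\Delta+1\qquad\text{for }\kappa\le i\le N+1 .
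\end{equation}
The left side is at most $D(n)$.
Taking $i=N+1$ gives the theorem.
\end{proof}

In \cite[Section 2]{Gav22}, lens composition is charged quadratic time because each $\upd$ recomputes its own argument separately.
With that accounting, the quadratic cost extends to the strategies above.

\begin{corollary}
In Theorem \ref{thm:smooth}, suppose that $S(m)<(m-\kappa)d$.
If $\bw_n$ is written with separate circuits $f_0,\dots,f_{n-1}$ as in Lemma \ref{lem:linear}(e), then they contain at least $n^2/(2m)-O(n)$ calls to $\get$ in total.
\end{corollary}

\begin{proof}
Sum \eqref{eq:growth} over $i=\kappa,\kappa+m,\kappa+2m,\dots$ up to $N+1$.
The intervals $[i,i+q)$ are disjoint and lie in $[0,n)$, and $\deg w_{i'}$ is at most the number of $\get$ calls in $f_{i'}$.
\end{proof}

\section{What if 2-cells can test for equality?}\label{sec:tests}

The argument after \eqref{eq:hereditary} might suggest that the gap is purely combinatorial.
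It is not.
Suppose that a residual records where its checkpoints are.
A 2-cell that can test for equality can tell which checkpoints are jumps and which are redundant, and it can move the redundant ones.
Jumps then no longer accumulate as we pass to shorter chains.

\begin{theorem}\label{thm:tests}
Let the gates be piecewise affine, and take either all oracles or the gradient oracles.
For every non-decreasing sequence of positive integers $L(n)$ there is a plain strategy with
\[
S(n)=d+(d+1)\Big\lceil\frac{n-1}{L(n)}\Big\rceil,\qquad
D(n)\le 2L(n)-2,\qquad
W(n)\le n-\frac{n}{2L(n)-1}
\]
for all $n\ge1$.
\end{theorem}

\begin{proof}
Fix $n$, and put $L=L(n)$ and $k=\lceil(n-1)/L\rceil$.
Call $J\subseteq[1,n)$ \emph{$L$-separated} if any two of its elements differ by at least $L$.
Such a set has at most $k$ elements, and it is contained in a maximal one.
If $J$ is maximal, then consecutive elements $j<j'$ of $\{0\}\cup J\cup\{n\}$ satisfy
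\begin{equation}\label{eq:gaps}
j'-j\le2L-1,
\end{equation}
since otherwise we could add $j+L$.
Fix one maximal set as a default.

Let $M_n=X\times(\R\times X)^k$.
We read a residual as a state at position $0$, followed by $k$ pairs of a position and a state.
If the positions list a maximal $L$-separated set in increasing order, padded with zeros, let $J$ be that set.
Otherwise let $J$ be the default.
The decoder $h_n$ puts the first $|J|+1$ stored states at the positions $\{0\}\cup J$, and fills in every other entry by applying $\get$ to the previous one.

There are finitely many possibilities for $J$, so all the routing can be done by piecewise affine gates.
We give two circuits for $h_n$.
The first works in rounds, and in each round it recomputes every unstored entry from its predecessor, in parallel.
By \eqref{eq:gaps}, $2L-2$ rounds suffice.
The second fills in the unstored entries one at a time from the left, and discards any calls left over.
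By \eqref{eq:gaps} there are at least $n/(2L-1)$ stored entries, so it needs at most $n-n/(2L-1)$ calls.

The morphism $\pack_n$ compares $x_i$ with $\get(x_{i-1})$ for every $i$, and so finds the set of jumps of its input.
If this set is $L$-separated, it extends it to a maximal set $J$ by a fixed rule.
Otherwise it takes the default.
It outputs $x_0$ and the pairs $(j,x_j)$ for $j\in J$ in increasing order, padded with zeros.
Thus $h_n\circ\pack_n$ fixes every sequence whose set of jumps is $L(n)$-separated.

A value of $\tr_n$ has no jumps.
For $N\ge n$, the jumps of a value of $h_N$ are $L(N)$-separated.
Since $L(N)\ge L(n)$, the jumps of each of its windows are $L(n)$-separated.
Finally, $M_1=X$ and $h_1=\pack_1=\id$.
Lemma \ref{lem:build} now gives a plain strategy, and the two circuits for $h_n$ give the bounds on $D(n)$ and $W(n)$.
\end{proof}

Taking $L(n)=\lceil\sqrt n\,\rceil$ gives an oplax functor with space and depth $O(\sqrt n)$, as in the checkpointing scheme of \cite{Chen}.
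Taking $L(n)=3$ gives $S(n)\le\frac23nd+O(1)$, $W(n)\le\frac45n$ and $D(n)\le4$, so the conclusions of both Theorem \ref{thm:continuous} and Theorem \ref{thm:smooth} fail for these gates.

\begin{remark}
The construction does not pack several real numbers into one, and the equality tests on states never have to be executed.
A value of $\tr_n$ has no jumps, so $\enc_n$ simply stores a fixed set of checkpoints.
The tests are needed only in the 2-cells.
If we allow only the continuous piecewise affine gates, such as those built from affine maps and ReLU, then Theorem \ref{thm:continuous} applies again.
\end{remark}

\subsection{What remains open?}

Our two lower bounds have different strengths.
Theorem \ref{thm:continuous} allows continuous gates and gradient oracles, but it bounds only work and needs a plain strategy.
Theorem \ref{thm:smooth} bounds depth for every strategy, but it needs $C^1$ gates and an independent $\upd$.
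We do not know whether the bound on depth holds for continuous gates or for gradient oracles, or whether Theorem \ref{thm:continuous} has a version for strategies that are not plain.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:decode}]
By \eqref{eq:coassoc}, each ordered decomposition $N=n_1+\dots+n_t$ into positive parts determines a single iterated 2-cell $F_N\Rightarrow F_{n_1}\comp\cdots\comp F_{n_t}$.
These 2-cells are compatible with refining the decomposition.
Let $h_n$ be the one for $n=1+\dots+1$.
Since the strategy is plain, its target is $(X^n,\tr_n,P_n)$, and \eqref{eq:decode} says that it is a 2-cell.

Let $r$ be the $M_n$-component of the 2-cell for $N=a+n+(N-a-n)$, with zero parts omitted.
The first equation of \eqref{eq:restrict} is a component of the equation on encoders for this 2-cell.
The second is compatibility with the refinement into ones.
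\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:build}]
We have $h_n\circ\enc_n=\tr_n$, so $F_n$ is an implementation.
Let $F_0$ be the identity optic, and let the unit 2-cell, $\delta_{0,n}$ and $\delta_{n,0}$ be identities.
For $a,b\ge1$ put
\[
\delta_{a,b}=(\pack_a\times\pack_b)\circ h_{a+b}.
\]
Then $\delta_{a,b}\circ\enc_{a+b}=(\pack_a\times\pack_b)\circ\tr_{a+b}=\langle\enc_a,\enc_b\circ\get^a\rangle$.
The hypothesis on windows gives $(h_a\times h_b)\circ\delta_{a,b}=h_{a+b}$, which implies the equation on backward maps.
So $\delta_{a,b}$ is a 2-cell.

If $a,b,c\ge1$, the same hypothesis shows that both sides of \eqref{eq:coassoc} equal $(\pack_a\times\pack_b\times\pack_c)\circ h_{a+b+c}$.
If one of $a,b,c$ is zero, \eqref{eq:coassoc} holds trivially, and so do the unit laws.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Start from the \emph{base oracle} $g(x)=0$, $p(x,y)=y$.
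For each implementation let $w_O=\enc(0)$ under this oracle.
Then $w_{O\comp O'}=(w_O,w_{O'})$, and every 2-cell $O\Rightarrow O'$ sends $w_O$ to $w_{O'}$.
Choose circuits for the encoders and the 2-cells, and run them on $0$ and on $w_O$ respectively.
These runs make countably many calls in all, so there is a point $y_*\in X$ such that none of them calls $\upd$ at $(0,y_*)$.

Let $\beta:X\to\R$ be smooth, equal to $1$ near $0$, and supported in the unit ball.
For $\lambda,\mu\in\R$, $\alpha\in\R^d$ and $\rho>0$, define the oracle
\begin{align*}
g(x)&=\lambda\,\beta(x/\rho)\,x,\\
p(x,y)&=y+\beta(x/\rho)\,\beta((y-y_*)/\rho)\,\big((\mu-1)(y-y_*)+(\alpha\cdot x)\,e_1\big).
\end{align*}
Take any run of any circuit under the base oracle.
For small enough $\rho$, each of its calls is made at $0$ (for $\get$), at $(0,y_*)$ (for $\upd$), or outside the support of the perturbation.
Since $g(0)=0$ and $p(0,y_*)=y_*$, the perturbed oracle gives the same run.
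Only the derivatives change:
\[
Dg(0)=\lambda I,\qquad D_xp(0,y_*)=e_1\alpha^{\mathsf T},\qquad D_yp(0,y_*)=\mu I .
\]
By the chain rule, the derivative of the circuit is a sum, over directed paths, of products of derivatives of boxes.
It is therefore a matrix of polynomials in $\lambda,\mu,\alpha$, which is the same for all small $\rho$.
Its degree in $\lambda$ is at most the largest number of $\get$ calls on a path.
Its total degree in $(\mu,\alpha)$ is at most the number of $\upd$ calls.
Two circuits for the same morphism give the same matrix, because they compute the same function under each of these oracles.
By the choice of $y_*$, the derivative $A$ of an encoder at $0$ and the derivative $R$ of a 2-cell at $w_O$ involve only $\lambda$.

Let $B(O)$ be the derivative of $\bw$ in its first argument at $(w_O,y_*)$.
Evaluating and differentiating $\bw(\enc(x),y)=P_n(\tr_n(x);y)$ at $(0,y_*)$ gives
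\[
\bw(w_O,y_*)=y_*,\qquad D_y\bw(w_O,y_*)=\mu^nI,\qquad B(O)A=\gamma_n\,e_1\alpha^{\mathsf T}.
\]
The first two equations and the chain rule give $B(O\comp O')=\big(B(O)\ \ \mu^nB(O')\big)$.
For a 2-cell $O\Rightarrow O'$, differentiating $\bw=\bw'\circ(r\times X)$ gives $B(O)=B(O')R$.

Now take the first row of $B(O)$, keep the terms of degree exactly one in $\alpha$, and write the result as $\alpha^{\mathsf T}H(O)$.
This defines $H(O)$.
The degree bounds give (a).
Since $A$ and $R$ do not involve $\alpha$, the identities for $B$ give (b), (c) and (d).
In the situation of (e), we have $f_i(w_O)=0$ and
\[
B(O)=\sum_{i<n}\mu^i\,e_1\alpha^{\mathsf T}Df_i(w_O),
\]
where $Df_i(w_O)$ involves only $\lambda$.
So the coefficient of $\mu^i$ in $H(O)$ is $Df_i(w_O)$, whose degree is at most the number of $\get$ calls in $f_i$.
\end{proof}

\end{document}
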